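# A short proof of the Xu–Li convergence criterion for Newton's method with constant rank derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu and Li gave a semi-local convergence criterion for Newton's method between Euclidean spaces when the derivative satisfies a Lipschitz condition with $L$-average and its rank does not exceed the rank at the initial point. We give a short, self-contained proof of their theorem in its full generality. The $L$-average is replaced by a single Lipschitz constant, and one induction, based on the orthogonality of the linearized residual, shows that the steps contract and the residuals do not grow. Neither an estimate for the difference of two Moore–Penrose inverses nor a majorizing sequence is used. The argument works under a weaker smallness condition, in which the condition number of the initial derivative does not appear.

*Keywords:* Newton's method; Singular system; Moore–Penrose inverse; Semi-local convergence; Lipschitz condition with $L$-average

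## 1. Introduction

Consider a system $f(x)=0$, where $f:G\subset\mathbb X\to\mathbb Y$ is continuously differentiable, $\mathbb X$ and $\mathbb Y$ are Euclidean spaces, and $G$ is open and convex. When $f'$ is not invertible, one follows Ben-Israel [3] and defines Newton's method through the Moore–Penrose inverse:

$$x_{n+1}=x_n-f'(x_n)^\dagger f(x_n),\qquad n=0,1,\dots. \tag{1.1}$$

The system may have no solution, so the aim is convergence to a point of

$$Z=\{\xi\in G:\ f'(\xi)^\dagger f(\xi)=0\}.$$

For analytic systems with constant rank derivatives, Dedieu and Kim [4] obtained a criterion of Smale's type. Xu and Li [13, Theorem 3.1] extended it to derivatives satisfying a Lipschitz condition with $L$-average, a notion due to Wang [11]. Their proof rests on six lemmas, among them the perturbation bound for $\|B^\dagger-A^\dagger\|$ with constant $(1+\sqrt5)/2$, which goes back to Wedin [12]. Each Newton step is split into three terms, and these are estimated by integrals of $L$.

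A second line of work, going back to Deuflhard and Heindl [5] and Häußler [7], starts from a hypothesis of the form

$$\|f'(y)^\dagger(I-f'(x)f'(x)^\dagger)f(x)\|\le\kappa\|y-x\|,\qquad \kappa<1. \tag{1.2}$$

See Hu, Shen and Li [8], Li, Hu and Wang [9], Argyros and Hilout [1,2], and the simplified treatment by Gonçalves and Oliveira [6]. To obtain the theorem of Xu and Li from a result such as [6, Theorem 3], one would still have to verify (1.2) and extract the rate from a majorizing sequence. Zeng [14] proves convergence near a semiregular zero without assuming (1.2). His argument is local, has unspecified constants, and uses a perturbation theorem for singular subspaces.

In this paper we prove the theorem of Xu and Li directly from the Penrose equations. There are three observations.

1. The criterion already forces the largest relevant value of $L$ to be small, so $L$ may be replaced by that constant.
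2. The linearized residual $f(x_n)+f'(x_n)(x_{n+1}-x_n)$ is annihilated by $f'(x_n)^*$. This bounds the next step without a comparison of two Moore–Penrose inverses, and it also identifies the limit.
3. The same orthogonality gives $\|f(x_{n+1})\|\le\|f(x_n)\|$, so no bound on $\|f'\|$ is needed.

The tools are classical. The splitting of $f(x_{n+1})$ that we use is the one behind (1.2); see the proof of [6, Lemma 11]. The identity in the second observation is one term of Wedin's decomposition of $B^\dagger-A^\dagger$ [12]. Our contribution is to combine them with the first and third observations into a short proof.

Section 2 contains the definitions and the only lemma. The criterion is stated and proved in Section 3. Section 4 records what the proof gives under the classical Lipschitz condition and under Smale's assumption.

## 2. Notions and a preliminary result

All vector norms come from the inner products, and operators carry the induced norms. We write $\mathbf B(x_0,R)$ for an open ball and $A^*$ for the adjoint of a linear operator $A:\mathbb X\to\mathbb Y$. The Moore–Penrose inverse is determined by

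$$AA^\dagger A=A,\qquad A^\dagger AA^\dagger=A^\dagger,\qquad (AA^\dagger)^*=AA^\dagger,\qquad (A^\dagger A)^*=A^\dagger A.$$

Thus $AA^\dagger$ and $A^\dagger A$ are the orthogonal projections onto $\operatorname{im}A$ and $(\ker A)^\perp$. The second and third equations give

$$A^\dagger=A^\dagger(A^\dagger)^*A^*. \tag{2.1}$$

Let $L$ be a positive nondecreasing function on $[0,\infty)$.

**Definition 2.1** ([11], [13, Definition 2.2]). The derivative $f'$ satisfies the *center Lipschitz condition in the inscribed sphere with $L$-average* in $\mathbf B(x_0,R)\subset G$ if

$$\|f'(x_0)^\dagger\|\,\|f'(y)-f'(x)\|\le\int_{\|x-x_0\|}^{\|x-x_0\|+\|y-x\|}L(\mu)\,d\mu \tag{2.2}$$

whenever $\|x-x_0\|+\|y-x\|<R$.

The following lemma is a special case of a standard fact about singular values (see [10]). We include its proof.

**Lemma 2.1.** *Let $A,B:\mathbb X\to\mathbb Y$ be linear, with $\operatorname{rank}B\le\operatorname{rank}A$, $\|A^\dagger\|=1$ and $\|B-A\|\le\frac13$. Then $\|B^\dagger\|\le\frac32$.*

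**Proof.** For $v\in V:=(\ker A)^\perp$ we have $\|v\|=\|A^\dagger Av\|\le\|Av\|$, and hence $\|Bv\|\ge\frac23\|v\|$. So $\dim BV=\operatorname{rank}A\ge\operatorname{rank}B$, which forces $BV=\operatorname{im}B$. Given $w\in\mathbb Y$, choose $v\in V$ with $Bv=BB^\dagger w$. Then

$$\|B^\dagger w\|=\|B^\dagger Bv\|\le\|v\|\le\tfrac32\|Bv\|\le\tfrac32\|w\|.\qquad\square$$

## 3. Convergence criterion

Fix $x_0\in G$ and put

$$\beta=\|f'(x_0)^\dagger\|\,\|f(x_0)\|,\qquad K=\|f'(x_0)^\dagger\|\,\|f'(x_0)\|.$$

If $\beta=0$, then $x_0\in Z$ and the sequence (1.1) is constant. We therefore assume $\beta>0$. Then $f'(x_0)\ne0$, so $K\ge\|f'(x_0)^\dagger f'(x_0)\|=1$. As in [13], the hypotheses are imposed on the ball $\mathbf B(x_0,2\beta)$, which is understood to lie in $G$. The rank hypothesis is

$$\operatorname{rank}f'(x)\le\operatorname{rank}f'(x_0)\qquad\text{for all }x\in\mathbf B(x_0,2\beta). \tag{3.1}$$

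The criterion of Xu and Li involves the quantities

$$\delta_1=\int_0^\beta L(2\beta+\mu)\,d\mu,\qquad \delta_2=\int_0^{2\beta}L(\mu)\,d\mu,$$

$$\Delta_1=\int_0^\beta(\beta-\mu)L(2\beta+\mu)\,d\mu,\qquad \Delta_2=\int_0^{2\beta}(2\beta-\mu)L(2\beta+\mu)\,d\mu,$$

$$p=\frac{\Delta_1}{\beta(1-\delta_2)}+\frac{1+\sqrt5}{2}\cdot\frac{\delta_1(\beta+\beta\delta_2+3\beta K+\Delta_1+\Delta_2)}{\beta(1-\delta_2)(1-\delta_1-\delta_2)}.$$

**Theorem 3.1** (Xu and Li [13]). *Assume (3.1), and let $f'$ satisfy the center Lipschitz condition in the inscribed sphere with $L$-average in $\mathbf B(x_0,2\beta)$. If $\delta_1+\delta_2<1$ and $p\le\frac12$, then the sequence (1.1) converges to a point $\xi\in Z$, and*

$$\|x_{n+1}-x_n\|\le\left(\tfrac12\right)^n\|x_1-x_0\|\quad(n\ge1),\qquad \|x_0-\xi\|\le2\|x_1-x_0\|. \tag{3.2}$$

We prove it in the following stronger form.

**Theorem 3.2.** *Assume (3.1), and let $\ell>0$ be a constant such that*

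$$\|f'(x_0)^\dagger\|\,\|f'(y)-f'(x)\|\le\ell\|y-x\|\quad\text{whenever }\|x-x_0\|+\|y-x\|<2\beta. \tag{3.3}$$

*Suppose that $\ell\beta<\frac16$, and put $q=3\ell\beta<\frac12$. Then the sequence (1.1) stays in $\mathbf B(x_0,2\beta)$, and for all $n\ge0$ its steps $s_n=x_{n+1}-x_n$ and residuals satisfy*

$$\|s_{n+1}\|\le q\|s_n\|,\qquad \|f(x_{n+1})\|\le\|f(x_n)\|. \tag{3.4}$$

*It converges to a point $\xi\in Z$ with $\|\xi-x_0\|\le\|s_0\|/(1-q)$.*

**Proof.** Multiplying $f$ by a positive constant changes neither the iteration nor the hypotheses. So assume $\|f'(x_0)^\dagger\|=1$, which gives $\|s_0\|\le\|f(x_0)\|=\beta$. On the ball we have $\|f'(x)-f'(x_0)\|\le2\ell\beta<\frac13$, and Lemma 2.1 yields

$$\|f'(x)^\dagger\|\le\tfrac32\qquad\text{for all }x\in\mathbf B(x_0,2\beta). \tag{3.5}$$

Let $n\ge0$. Suppose that $x_0,\dots,x_n$ lie in the ball and that (3.4) holds for all indices less than $n$. Then $\|s_n\|\le\beta$, $\|f(x_n)\|\le\beta$ and

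$$\|x_n-x_0\|+\|s_n\|\le\sum_{k=0}^n\|s_k\|\le\frac{\|s_0\|}{1-q}<2\beta. \tag{3.6}$$

Hence $x_{n+1}$ lies in the ball, and (3.3) applies with $x=x_n$ and any $y$ on the segment $[x_n,x_{n+1}]$. Write $A=f'(x_n)$, $B=f'(x_{n+1})$, $s=s_n$, and split $f(x_{n+1})=u+e$, where

$$u=f(x_n)+As=(I-AA^\dagger)f(x_n),\qquad e=\int_0^1\big(f'(x_n+\tau s)-A\big)s\,d\tau.$$

Since $u\perp\operatorname{im}A$,

$$A^*u=0,\qquad \|u\|^2+\|As\|^2=\|f(x_n)\|^2\le\beta^2. \tag{3.7}$$

By (3.3), $\|B-A\|\le\ell\|s\|$ and $\|e\|\le\frac12\ell\|s\|^2\le\beta$.

Applying (2.1) to $B$ and using $A^*u=0$, we obtain

$$-s_{n+1}=B^\dagger u+B^\dagger e=B^\dagger(B^\dagger)^*(B-A)^*u+B^\dagger e.$$

Therefore, by (3.5),

$$\|s_{n+1}\|\le\tfrac94\,\ell\|s\|\,\beta+\tfrac34\,\ell\|s\|^2\le3\ell\beta\|s\|,$$

which is the first inequality in (3.4). For the second, note that $\|s\|=\|A^\dagger As\|\le\frac32\|As\|$, so

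$$\|f(x_{n+1})\|^2-\|u\|^2\le(2\|u\|+\|e\|)\,\|e\|\le\tfrac32\ell\beta\|s\|^2\le\tfrac14\|s\|^2\le\|As\|^2.$$

By (3.7), this says that $\|f(x_{n+1})\|\le\|f(x_n)\|$. The induction is complete.

By (3.6), the sequence converges to a point $\xi$ with $\|\xi-x_0\|\le\|s_0\|/(1-q)<2\beta$. The relation $A^*u=0$ reads $f'(x_n)^*\big(f(x_n)+f'(x_n)s_n\big)=0$. Letting $n\to\infty$ gives $f'(\xi)^*f(\xi)=0$, so $\xi\in Z$ by (2.1). $\square$

**Proof of Theorem 3.1.** Since $L$ is nondecreasing, (2.2) implies (3.3) with $\ell=L(2\beta)$, and $\delta_1\ge\ell\beta$. In the definition of $p$, all terms are nonnegative, and the factors $1-\delta_2$ and $1-\delta_1-\delta_2$ lie in $(0,1]$. Hence

$$\tfrac12\ge p\ge(1+3K)\,\delta_1\ge4\ell\beta. \tag{3.8}$$

Thus $\ell\beta\le\frac18<\frac16$. Theorem 3.2 applies, and (3.2) follows because $q<\frac12$. $\square$

**Remark 3.1.** The proof makes no distinction between full and deficient rank. In (3.8) we used only that $(1+\sqrt5)/2\ge1$. So it also covers the full rank variants indicated in [13, Remark 2.1], where this constant is replaced by $\sqrt2$ or $1$.

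## 4. Applications

When $L$ is constant, (2.2) is the same as (3.3) with $\ell=L$. Under the rank hypothesis (3.1), Theorem 3.2 therefore gives convergence and (3.2) as soon as $L\beta<\frac16$. The corresponding condition in [13, Corollary 4.2] is $KL\beta\le0.0519926\ldots$.

For the case of Smale's type, let $\gamma>0$, $\alpha=\beta\gamma$ and

$$L(\mu)=\frac{2\gamma}{(1-\gamma\mu)^3},\qquad 0\le\mu<\frac1\gamma. \tag{4.1}$$

**Corollary 4.1.** *Assume (3.1) and $\alpha\le\frac1{18}$, and let (2.2) hold with $R=2\beta$ and $L$ given by (4.1). Then the sequence (1.1) converges to a point $\xi\in Z$, and (3.2) holds.*

**Proof.** We have $2\beta<1/\gamma$, and (3.3) holds with $\ell=L(2\beta)$. Since

$$\ell\beta=\frac{2\alpha}{(1-2\alpha)^3}\le\frac{81}{512}<\frac16,$$

Theorem 3.2 applies. $\square$

**Remark 4.1.** The condition in [13, Corollary 4.4] is $K\alpha\le0.0223063\ldots$, whereas $\frac1{18}=0.0555\ldots$. The constants $\frac16$ and $\frac1{18}$ were chosen to keep the arithmetic short. We do not claim that they are optimal, or that they supersede the criteria of [1,2,6,8,9].

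The last example shows that Theorem 3.2 applies to strictly more systems than Theorem 3.1.

**Example 4.1.** For $M\ge1$, define $f:\mathbb R^3\to\mathbb R^3$ by

$$f(t_1,t_2,t_3)=\left(Mt_1,\ t_2+\tfrac1{10},\ \tfrac12t_2^2+\tfrac1{10}\right)^T,$$

and let $x_0=0$. This system has no zero, and its derivative has rank $2$ everywhere. We have $\|f'(x_0)^\dagger\|=1$, $K=M$ and $\beta=\sqrt2/10$, and the smallest constant in (3.3) is $\ell=1$. Since $\beta<\frac16$, Theorem 3.2 applies for every $M$. On the other hand, every $L$ satisfying (2.2) in $\mathbf B(x_0,2\beta)$ has $L(2\beta)\ge1$, so $\beta L(2\beta)>\frac18$. By (3.8), the hypotheses of Theorem 3.1 fail.

## References

[1] I.K. Argyros, S. Hilout, On the solution of systems of equations with constant rank derivatives, Numer. Algorithms 57 (2011) 235–253.

[2] I.K. Argyros, S. Hilout, Extending the applicability of the Gauss–Newton method under average Lipschitz-type conditions, Numer. Algorithms 58 (2011) 23–52.

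[3] A. Ben-Israel, A Newton–Raphson method for the solution of systems of equations, J. Math. Anal. Appl. 15 (1966) 243–252.

[4] J.P. Dedieu, M. Kim, Newton's method for analytic systems of equations with constant rank derivatives, J. Complexity 18 (2002) 187–209.

[5] P. Deuflhard, G. Heindl, Affine invariant convergence theorems for Newton's method and extensions to related methods, SIAM J. Numer. Anal. 16 (1979) 1–10.

[6] M.L.N. Gonçalves, P.R. Oliveira, Convergence of the Gauss–Newton method for a special class of systems of equations under a majorant condition, Optimization, doi:10.1080/02331934.2013.778854; numbering as in arXiv:1206.4103.

[7] W.M. Häußler, A Kantorovich-type convergence analysis for the Gauss–Newton-method, Numer. Math. 48 (1986) 119–125.

[8] N.C. Hu, W.P. Shen, C. Li, Kantorovich's type theorems for systems of equations with constant rank derivatives, J. Comput. Appl. Math. 219 (2008) 110–122.

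[9] C. Li, N.C. Hu, J.H. Wang, Convergence behavior of Gauss–Newton's method and extensions of the Smale point estimate theory, J. Complexity 26 (2010) 268–295.

[10] G.W. Stewart, J.G. Sun, Matrix Perturbation Theory, Academic Press, 1990.

[11] X.H. Wang, Convergence of Newton's method and inverse function theorem in Banach space, Math. Comp. 68 (1999) 169–186.

[12] P.-Å. Wedin, Perturbation theory for pseudo-inverses, BIT 13 (1973) 217–232.

[13] X.B. Xu, C. Li, Convergence criterion of Newton's method for singular systems with constant rank derivatives, J. Math. Anal. Appl. 345 (2008) 689–701.

[14] Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, arXiv:2101.09180.
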